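# CLASSIFYING STRING-AVERAGING AND BLOCK-ITERATIVE SCHEMES FOR INCONSISTENT CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Schemes built from relaxed orthogonal projections by composition and averaging are classified according to the convex feasibility problems on which they converge. The classification covers the *admissible* schemes. These include all schemes with relaxation parameters in $(0,1]$, all schemes that use each set once, and every scheme for almost all parameters in $(0,2)$. A finite test on two matrices decides whether two admissible schemes are equivalent, that is, converge on the same problems. Every admissible scheme has a problem on which it converges and all inequivalent admissible schemes diverge. Finitely many pairwise inequivalent admissible schemes exhibit every pattern of convergence and divergence already in $\mathbf R^3$. As an application, neither string averaging with fixed strings nor block iteration can replace the other in the inconsistent case.

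## 1. INTRODUCTION

This paper determines when the convergence of one projection method forces the convergence of another. Fix $m\ge2$. A *problem* in $\mathbf R^n$ is a family of nonempty closed convex sets $C_1,\dots,C_m$, whose intersection may be empty. Let $P_i$ be the orthogonal projection onto $C_i$, and put $R_{i,\theta}=I+\theta(P_i-I)$ for $0<\theta<2$.

The string-averaging scheme of Censor, Elfving and Herman [8] iterates the operator
$$T=\sum_{t=1}^M\omega_tT_t. \tag{1}$$
Here $T_t$ is the product of the operators $R_{i,\theta_i}$ along the $t$th string of indices, every index occurs in some string, and the weights are positive with sum one. The block-iterative projections (BIP) scheme of Aharoni and Censor [1] is
$$x^{(k+1)}=x^{(k)}+\lambda_k\sum_{i=1}^m w_k(i)\,(P_ix^{(k)}-x^{(k)}), \tag{2}$$
where each $w_k$ is a probability vector.

Two of the questions raised in [8, Section 4] are how (1) behaves in the inconsistent case, and whether (1) and (2) are related beyond their common sequential and simultaneous special cases. We study these questions together, in a framework which contains (1) and the periodic instances of (2).

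**Algorithmic Scheme**

**Data:** a finite formula, called a *scheme*, built from symbols $R_{i,\theta}$ by compositions and by convex combinations with positive weights. Every index $i=1,\dots,m$ must occur. For a given problem the formula defines an operator $T$.

**Iteration:** choose any $x^{(0)}\in\mathbf R^n$ and set $x^{(k+1)}=Tx^{(k)}$.

The operator $T$ is averaged nonexpansive [13]. Hence either $T$ has a fixed point and every sequence of iterates converges to one, or $T$ has none and $\|x^{(k)}\|\to\infty$ for every $x^{(0)}$, see [4]. We say accordingly that the scheme *converges* or *diverges* on the problem.

Two examples, both verified in Section 2.2, show that the appearance of a formula can mislead. The parallel scheme and the sequential scheme
$$\omega P_2P_1+(1-\omega)P_3,\qquad R_{3,1-\omega}P_2P_1\qquad(0<\omega<1) \tag{3}$$
converge on exactly the same problems. On the other hand,
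$$\tfrac12P_3P_1+\tfrac12P_3P_2,\qquad P_3(\tfrac12P_1+\tfrac12P_2) \tag{4}$$
define the same operator whenever $C_3$ is affine, yet either one can converge while the other diverges.

We attach a matrix to each scheme and define *equivalence* of schemes by a finite test on these matrices. Our classification concerns *admissible* schemes. Admissibility is automatic if no relaxation parameter exceeds one, or if each index occurs once, and it holds for almost all parameters in any formula. For admissible schemes we prove the following.

**Classification** (Theorem 2.7). Equivalent schemes converge on the same problems. If the convergence of one scheme implies that of another for all problems in $\mathbf R^3$, the two are equivalent.

**Independence** (Theorem 2.6). Among finitely many pairwise inequivalent schemes, one may prescribe freely which converge and which diverge on a single problem in $\mathbf R^3$. This fails in $\mathbf R^2$.

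**Indispensability** (Theorem 2.8). Each scheme converges on some semialgebraic problem, of dimension depending on the scheme, on which all inequivalent admissible schemes diverge.

These results are proven in Section 2. Section 3 compares strings with blocks, allowing nonperiodic controls in (2). Earlier work and open problems are discussed in Section 4, and the Appendix explains the origin of the test.

## 2. PROOFS OF THE CLASSIFICATION

We write $N_C(y)$ for the normal cone to $C$ at $y\in C$. Thus $y=P_Cz$ if and only if $y\in C$ and $z-y\in N_C(y)$.

### 2.1. The Matrix of a Scheme

Call each occurrence of a symbol in the formula a *node*, and let $V$ be the set of nodes. A node $v$ has an index $i(v)$ and a parameter $\theta_v$. Let $\pi_v>0$ be $\theta_v$ times the product of the weights of all summands that contain $v$.

When $T$ is evaluated at $x$, the node $v$ receives a point $z_v$, computes $y_v=P_{i(v)}z_v$, and passes on $z_v-\theta_v(z_v-y_v)$. Now disregard the sets, and carry out the same evaluation with an arbitrary family of vectors $y=(y_v)_{v\in V}$. The output $x^+$ satisfies
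$$x^+=x-\sum_v\pi_v(z_v-y_v), \tag{5}$$
$$\|x^+\|^2\le\|x\|^2-\sum_v\pi_v\big(2\langle z_v-y_v,y_v\rangle+(2-\theta_v)\|z_v-y_v\|^2\big). \tag{6}$$
Both relations are identities for a single node. They pass to compositions by addition, and to convex combinations by linearity and the convexity of $\|\cdot\|^2$.

The coefficient of $x$ in $x^+$ is formed from the numbers $1-\theta_v$ by products and convex combinations, so its modulus is less than one. Hence exactly one $x=x(y)$ gives $x^+=x$. For this $x$ we have
$$z_v-y_v=(Ly)_v=\sum_uL_{vu}y_u,$$
where the real matrix $L$ depends only on the scheme. It has three properties:

**(L1)** $Ly=0$ if and only if $y_v$ is independent of $v$.

**(L2)** $\sum_v\pi_v(Ly)_v=0$.

**(L3)** $\sum_v\pi_v\langle(Ly)_v,y_v\rangle\le-c\sum_v\pi_v\|(Ly)_v\|^2$, with $c=\min_v(1-\theta_v/2)>0$.

The last two follow from (5) and (6). For (L1), a constant family gives $x(y)=z_v=y_v$. Conversely, if $Ly=0$, every node passes on its input unchanged, so all $y_v$ equal $x(y)$.

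By (L1), each row of $L$ sums to zero and $L$ has rank $|V|-1$. Therefore *(L2) is, up to a factor, the only linear relation among the rows*. In particular, no row is zero.

The fixed points of $T$ are the points $x(y)$ for which
$$y_v\in C_{i(v)},\qquad (Ly)_v\in N_{C_{i(v)}}(y_v)\qquad(v\in V). \tag{7}$$
We call such a family $y$ an *equilibrium*. A scheme converges if and only if it has an equilibrium.

A node $v$ is *idle* if $\sum_{u:\,i(u)=j}L_{vu}=0$ for every $j$. A scheme is *admissible* if every idle node $v$ satisfies $L_{vu}\ge0$ for all $u\ne v$.

**Lemma 2.1** *A scheme is admissible if all $\theta_v\le1$, or if each index occurs once. For a given formula and given weights, the inadmissible parameters lie in a proper algebraic subset. This remains true if $\theta_v$ is required to depend only on $i(v)$.*

**Proof.** If all $\theta_v\le1$, each $z_v$ is a convex combination of the $y_u$, so all off-diagonal entries of $L$ are nonnegative. If each index occurs once, an idle node would have a zero row.

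If all $\theta_v<1$, then every $y_u$ has a positive coefficient in $x(y)$, and $x$ has a positive coefficient in every $z_v$. All off-diagonal entries are then positive, and no node is idle. Thus, for each $v$, one of the sums defining idleness is a rational function of the parameters that does not vanish identically. ∎

The idle nodes of an admissible scheme can be deleted. If $v$ is idle, then $L_{vu}=0$ unless $i(u)=i(v)$. Hence (7) gives
$$\|(Ly)_v\|^2=\sum_{u\ne v}L_{vu}\langle(Ly)_v,y_u-y_v\rangle\le0.$$
The equation $(Ly)_v=0$ expresses $y_v$ as a convex combination of other $y_u$ with the same index. Conversely, if these $y_u$ lie in $C_{i(v)}$, the equation implies (7) at $v$.

Substitute this expression into the other rows. The substitution preserves (L1)–(L3), the sums defining idleness, and admissibility, and it gives a bijection between equilibria. Every index retains a node. *In the rest of Section 2, schemes are admissible, and $V$ and $L$ are taken after all idle nodes have been deleted.*

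The *contact set* $Y_j$ of a scheme on a problem consists of the points $y_v$ with $i(v)=j$, as $y$ ranges over all equilibria. These are the possible limits of the projections onto $C_j$ computed at those nodes.

**Lemma 2.2** *Two equilibria $y,y'$ of a scheme on a problem satisfy $Ly=Ly'$ and differ by a constant family. If the sets intersect, then $Ly=0$.*

**Proof.** By (7), $\langle(Ly)_v-(Ly')_v,y_v-y'_v\rangle\ge0$ for every $v$. Apply (L3) and (L1) to $y-y'$. A common point of the sets gives a constant equilibrium. ∎

### 2.2. Equivalent Schemes

Given finitely many schemes, take the disjoint union of their node sets, with the corresponding block-diagonal matrix $L$. Let $\mathcal P_0$ be the partition of the nodes by index. For a partition $\mathcal P$ refining $\mathcal P_0$, the *lumped row* of $v$ is
$$L_v^{\mathcal P}=\Big(\sum_{u\in A}L_{vu}\Big)_{A\in\mathcal P}.$$
It is nonzero because $v$ is not idle. Call $\mathcal P$ *stable* if nodes in the same class have lumped rows that are positive multiples of each other.

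**The test.** Obtain $\mathcal P_{k+1}$ by splitting each class of $\mathcal P_k$ according to the direction of $L_v^{\mathcal P_k}$. In fewer rounds than there are nodes, this stops at a stable partition $\mathcal P_*$. Nodes in the same class of $\mathcal P_*$ are *twins*. Two schemes are *equivalent* if some node of one is a twin of some node of the other.

Two facts follow by induction on $k$. First, every stable partition refines $\mathcal P_k$, because proportional rows remain proportional after further lumping. Second, whether two nodes lie in the same class of $\mathcal P_k$ is unaffected by adding other schemes to the union, because $L$ is block-diagonal.

**Lemma 2.3** *If $S$ and $S'$ are equivalent, every node of either has a twin in the other, and the two schemes have the same contact sets on every problem.*

**Proof.** Let $V,L,\pi,c$ belong to $S$. Put $e_v=0$ if $v\in V$ has a twin in $S'$, and $e_v=1$ otherwise. If $e_v=0$, the lumped row of $v$ vanishes on all classes that contain no node of $S'$, so $(Le)_v=0$. Consequently
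$$\sum_v\pi_v(Le)_ve_v=\sum_v\pi_v(Le)_v=0.$$
By (L3) and (L1), $e$ is constant. Some node has a twin in $S'$, so $e=0$.

Next choose $\tau_v\in(0,2c]$ so that $\tau_vL_v^{\mathcal P_*}$ is the same for twins in $V$, and define
$$G(y)_v=P_{i(v)}\big(y_v+\tau_v(Ly)_v\big). \tag{8}$$
The fixed points of $G$ are the equilibria of $S$. By (L3), $G$ is nonexpansive for the Euclidean norm whose square is $\sum_v(\pi_v/\tau_v)\|y_v\|^2$. It maps the subspace $W$ of families that agree on twins into itself.

Let $y$ be an equilibrium, and let $w$ be its nearest point in $W$ for this norm. Then $G(w)\in W$ is at least as close to $y$ as $w$ is, so $G(w)=w$. By Lemma 2.2, $y-w$ is constant, and hence $y\in W$.

Give each node of $S'$ the value of $y$ at its twins. Since their lumped rows are positively proportional, this produces an equilibrium of $S'$ with the same points for each index. Interchanging $S$ and $S'$ completes the proof. ∎

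For both schemes in (3),
$$(Ly)_1=\omega y_2+(1-\omega)y_3-y_1,\qquad (Ly)_2=y_1-y_2.$$
Their third rows give $\omega(y_2-y_3)$ and $y_2-y_3$, so they are equivalent.

In (4), the nodes of index 3 have the $\mathcal P_0$-lumped rows $(1,0,-1)$ and $(0,1,-1)$ in the first scheme, and $(\frac12,\frac12,-1)$ in the second. By Lemma 2.3, these schemes are inequivalent.

### 2.3. Inequivalent Schemes

The main step is to turn the rounds of the test into successively smaller displacements in the plane.

**Lemma 2.4** *For any finite collection of schemes there are points $y_v\in\mathbf R^2$, equal for twins, such that $(Ly)_v\ne0$ for all $v$ and*
$$\langle(Ly)_v,y_u-y_v\rangle<0 \tag{9}$$
*whenever $u$ and $v$ have the same index and are not twins.*

**Proof.** We construct, by induction on $k$, a family that is constant on the classes of $\mathcal P_k$ and satisfies (9) for nodes of equal index in different classes of $\mathcal P_k$. For $k=0$ there are no inequalities to satisfy.

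Suppose that $y$ is such a family for $k$. The inequalities survive small changes of the values assigned to the classes. A generic change makes every $(Ly)_v$ nonzero. It also makes $(Ly)_u$ and $(Ly)_v$ linearly independent whenever $L_u^{\mathcal P_k}$ and $L_v^{\mathcal P_k}$ are linearly independent, since their determinant is then a nonzero polynomial in these values.

After this change, the unit vectors $n_v=(Ly)_v/\|(Ly)_v\|$ satisfy $n_u=n_v$ exactly when the two lumped rows are positive multiples of each other.

Put $y'_v=y_v+\varepsilon n_v$. This family is constant on the classes of $\mathcal P_{k+1}$. For small $\varepsilon>0$, the earlier inequalities persist and $(Ly')_v\ne0$. If $u$ and $v$ have just been separated, then $y_u=y_v$ and $n_u\neq n_v$, so
$$\langle(Ly')_v,y'_u-y'_v\rangle
=\varepsilon\|(Ly)_v\|\big(\langle n_v,n_u\rangle-1\big)+O(\varepsilon^2)<0.\qquad∎$$

An extra coordinate allows us to make selected contact points unattainable.

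**Lemma 2.5** *Suppose that each $C_i\subseteq\mathbf R^d\times\mathbf R$ contains $(p,h')$ whenever it contains $(p,h)$ and $h'\ge h$. Let $D_i$ be its image in $\mathbf R^d$, and let $K_i=\overline{D_i}$. A scheme converges on $(C_i)$ if and only if it has an equilibrium $y$ on $(K_i)$ with $y_v\in D_{i(v)}$ for all $v$.*

**Proof.** Every normal vector to $C_i$ has a nonpositive last coordinate. By (L2), the normal vectors in an equilibrium therefore have last coordinate zero. A vector $(\nu,0)$ is normal to $C_i$ at $(p,h)\in C_i$ if and only if $\nu\in N_{K_i}(p)$. This proves necessity. For sufficiency, lift all $y_v$ to one sufficiently large height. ∎

**Theorem 2.6** *Let $S_1,\dots,S_q$, $q\ge2$, be pairwise inequivalent admissible schemes, and let $J\subseteq\{1,\dots,q\}$. There is a problem in $\mathbf R^3$, with $C_1$ semialgebraic and $C_2,\dots,C_m$ polyhedral, on which $S_j$ converges if and only if $j\in J$. This property persists under sufficiently small translations of the individual sets.*

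**Proof.** Take $y$ from Lemma 2.4 and put
$$F_i=\operatorname{conv}\{y_v\mid i(v)=i\},\qquad g_v(p)=\langle(Ly)_v,y_v-p\rangle. \tag{10}$$
By (9), $g_v$ is nonnegative on $F_{i(v)}$ and vanishes there only at $y_v$. Thus the restriction of $y$ to the nodes of $S_j$ is an equilibrium of $S_j$ on $(F_i)$. It is the only one: by Lemma 2.2 any other has the same normal vectors, and $(Ly)_v$ is normal to $F_{i(v)}$ only at $y_v$.

For each $j\notin J$ choose a node $v_j$ of $S_j$ with index 1. Define $C_i=F_i\times\mathbf R$ for $i\ge2$, and
$$C_1=\{(p,h)\mid p\in F_1,\ h\ge0,\ h\,g_{v_j}(p)\ge1\text{ for all }j\notin J\}.$$
This set is closed and convex. Its image $D_1$ is $F_1$ with the points $y_{v_j}$ removed. Nodes of index 1 in different schemes have distinct points, by (9). In particular $F_1$ is not a singleton, so $D_1$ is dense in $F_1$. Lemma 2.5 now gives the required pattern.

Finally, translate each $C_i$ by $(b_i,\beta_i)$. For small $b_i$, the points $y_v+b_{i(v)}$ still satisfy (9). They therefore form the unique equilibria on the translated polygons, and Lemma 2.5 applies as before. ∎

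By a *polygon* we mean the convex hull of a nonempty finite subset of $\mathbf R^2$.

**Theorem 2.7** *For admissible schemes $S$ and $S'$ the following are equivalent.*

(a) *$S$ and $S'$ are equivalent according to the test.*

(b) *They have the same contact sets on every problem.*

(c) *They converge on the same problems, in every dimension.*

(d) *$S'$ converges on every problem in $\mathbf R^3$ on which $S$ converges.*

(e) *Their contact sets $Y_1$ have a common point on every problem consisting of polygons.*

**Proof.** Lemma 2.3 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. For compact sets, Brouwer's theorem applied to (8) on $\prod_vC_{i(v)}$ gives an equilibrium. Hence (b)⇒(e).

If (a) fails, Theorem 2.6 disproves (d). On the polygons (10), the two schemes have disjoint contact sets $Y_1$, which disproves (e). ∎

**Remark.** Theorem 2.6 fails in the plane. Let $m\ge3$. The simultaneous schemes $\sum_iw_iP_i$ with different positive weight vectors are pairwise inequivalent. We show that, on a planar problem, convergence for $w$ and $w'$ implies convergence for $w''=(w+w')/2$.

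If the sets have no common recession direction, the function $\sum_iw''_i\operatorname{dist}(\cdot,C_i)^2$ is coercive, and its minimizers are fixed points. Otherwise, after a rotation, Lemma 2.5 applies with $d=1$. It gives zeros $a,a'$ of the nondecreasing functions
$$\varphi_w(t)=\sum_iw_i(t-P_{K_i}t)\quad\text{and}\quad\varphi_{w'}(t),$$
respectively, with $P_{K_i}a,P_{K_i}a'\in D_i$. The function $\varphi_{w''}$ has a zero $a''$ between $a$ and $a'$. Since $P_{K_i}$ is monotone and $D_i$ is an interval, $P_{K_i}a''\in D_i$. Lemma 2.5 gives convergence.

### 2.4. A Problem That Singles Out a Scheme

In higher dimension we can exclude all other admissible schemes at once, whatever their size, weights and parameters.

**Theorem 2.8** *Let $S_1,\dots,S_q$, $q\geq1$, be admissible schemes with $N$ nodes in total. There is a problem in $\mathbf R^{N+2}$, consisting of semialgebraic sets, on which an admissible scheme converges if and only if it is equivalent to one of $S_1,\dots,S_q$.*

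**Proof.** Embed the family of Lemma 2.4 in $\mathbf R^N$. Perturb it, keeping twins together, so that the points of the different classes are affinely independent. A small perturbation preserves (9) and $(Ly)_v\ne0$.

Define $F_i$ and $g_v$ by (10). On $\mathbf R^N\times\mathbf R$ consider the concave functions
$$\sigma_i(p,\xi)=\min\Big\{-\xi-\operatorname{dist}(p,F_i)^2,\ \min_{i(v)=i}g_v(p)\Big\},$$
and put
$$C_i=\{(p,\xi,h)\mid h\ge0,\ \sigma_i(p,\xi)\ge0,\ \operatorname{dist}(p,F_i)^2+\xi^2\le h\,\sigma_i(p,\xi)\}.$$
These sets are closed and semialgebraic. They are convex because the last inequality bounds the distance to $F_i\times\{0\}$ by the concave function $\sqrt{h\sigma_i}$.

The function $\sigma_i$ is positive somewhere: take $p=y_v-\varepsilon(Ly)_v$ with $i(v)=i$ and $\varepsilon>0$ small, and then take $\xi$ sufficiently negative. In the notation of Lemma 2.5, therefore,
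$$D_i=\{\sigma_i>0\}\cup(F_i\times\{0\}),\qquad K_i=\{\sigma_i\ge0\}.$$

The set $K_i$ is defined by finitely many differentiable convex inequalities satisfying Slater's condition. Its normal cones are thus generated by the gradients of the active constraints. The normal cone is $\{0\}$ where $\sigma_i>0$. At $(p,0)$, with $p\in F_i$, it is generated by
$$(0,1)\quad\text{and the vectors }((Ly)_v,0)\text{ with }i(v)=i,\ y_v=p. \tag{11}$$

The points $(y_v,0)$ give equilibria of all the $S_j$ and lie in the sets $D_{i(v)}$. Hence these schemes, and all schemes equivalent to them, converge.

Conversely, let an admissible scheme $S'$ with matrix $L'$ converge. By Lemma 2.5, it has an equilibrium $(p_u,\xi_u)\in D_{i(u)}$ on $(K_i)$. The description of the normal cones gives $(L'\xi)_u\ge0$. By (L2) and (L1), all $\xi_u$ are equal.

If their common value were nonzero, all these points would lie in the sets $\{\sigma_i>0\}$. The equilibrium would then be constant, and the $K_i$ would intersect. This contradicts Lemma 2.2, since $(Ly)_v\ne0$. Thus $\xi_u=0$, and $\sigma_{i(u)}(p_u,0)\ge0$ forces $p_u\in F_{i(u)}$.

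By affine independence, for each $j$ there is an affine function equal to one on $F_j$ and to zero on the other $F_i$. Its linear part sends $(L'p)_u$ to $\sum_{i(w)=j}L'_{uw}$. Since $u$ is not idle, $(L'p)_u\ne0$.

It follows from (11) that, for some node $v(u)$ of the given schemes with the same index as $u$,
$$p_u=y_{v(u)},\qquad (L'p)_u\text{ is a positive multiple of }(Ly)_{v(u)}.$$
Add each $u$ to the class of $v(u)$. Lumped rows sum to zero, and the points of the classes are affinely independent. Hence the lumped rows of $u$ and $v(u)$ are positively proportional. The enlarged partition is stable, so $u$ and $v(u)$ are twins. ∎

### 2.5. Dependence on the Relaxation Parameter

Lemma 2.5 also determines how convergence can depend on the parameter of the sequential method.

**Theorem 2.9** *A set $\Theta\subseteq(0,2)$ is the set of parameters for which $R_{3,\theta}R_{2,\theta}R_{1,\theta}$ converges on some fixed problem in $\mathbf R^3$ if and only if $\Theta$ is a countable union of compact sets. In particular, convergence can hold exactly for rational $\theta$.*

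**Proof.** The parameters in $[1/k,2-1/k]$ for which there is a fixed point of norm at most $k$ form a compact set. This proves necessity.

For sufficiency, let $K_1$ be the unit disc, $K_2=\{(0,2)\}$ and $K_3=\{(1,2)\}$. The vector $(Ly)_1$ is a positive multiple of $(y_3-y_1)+(1-\theta)(y_2-y_1)$. Hence the unique equilibrium has $y_1=\eta(\theta)$, the unit vector in the direction $(1/(2-\theta),2)$. The map $\eta$ is continuous and injective.

Write $\Theta$ as an increasing union of compact sets $\Theta_k$, and put
$$A_k=\{p\mid\|p\|\le1-1/k\}\cup\eta(\Theta_k).$$
Let $C_1$ be the closed convex hull of $\bigcup_kA_k\times[k,\infty)$, and let $C_i=K_i\times\mathbf R$ for $i=2,3$. Then $\overline{D_1}=K_1$ and $\eta(\Theta)\subseteq D_1$.

If $\theta\notin\Theta$, the function $g(p)=1-\langle\eta(\theta),p\rangle$ has a positive minimum $\delta_k$ on each $A_k$. The inequality $h+(k/\delta_k)g(p)\ge k$ holds on every $A_j\times[j,\infty)$, and hence on $C_1$. Since $k$ is arbitrary, $\eta(\theta)\notin D_1$. Apply Lemma 2.5. ∎

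## 3. APPLICATION TO STRINGS VERSUS BLOCKS

We now compare (1) and (2) directly. The competing methods in this section need not be admissible, and the controls in (2) need not be periodic.

Let $S$ be a scheme in which each index occurs once, so that $V=\{1,\dots,m\}$. Choose affinely independent points $y_1,\dots,y_m\in\mathbf R^{m-1}$, translated so that $x(y)=0$. Let $z_i$ be the corresponding inputs, and put
$$s_i=y_i-z_i=-(Ly)_i,\qquad \Lambda_i=z_i+\mathbf Rs_i.$$
By affine independence and Section 2.1, the only linear relation among the $s_i$, up to a factor, is
$$\sum_i\pi_is_i=0. \tag{12}$$

Consider the cones
$$C_i=\{(p,h)\in\mathbf R^{m-1}\times\mathbf R\mid\ \|p-y_i-hs_i\|\le h\|s_i\|\}. \tag{13}$$
Their horizontal sections are balls which increase with $h$. Here $K_i$ is the half-space $\langle s_i,p-y_i\rangle\ge0$, and $D_i$ consists of its interior and the point $y_i$. By Lemma 2.5, $S$ converges on (13). By Lemma 2.2, the cones have no common point.

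We shall use the following property, which follows from the description of $D_i$.

**(H)** If $-(\rho,\gamma)$ is a nonzero normal to $C_i$ at $(p,h)$, then $\gamma\ge0$. If $\gamma=0$, then $p=y_i$ and $\rho$ is a positive multiple of $s_i$.

In particular, a nonzero horizontal projection step onto $C_i$ runs above the line $\Lambda_i$, in the direction $s_i$.

**Theorem 3.1** *Let $S$ be a scheme (1), with any parameters in $(0,2)$, whose strings partition $\{1,\dots,m\}$. Suppose that at least two strings have more than one element. Then $S$ converges on the problem (13) in $\mathbf R^m$, whereas every BIP sequence (2) with*
$$0\le\lambda_k\le2,\qquad \sum_k\lambda_kw_k(i)=\infty\quad(i=1,\dots,m)$$
*is unbounded.*

**Proof.** Relabel so that two strings begin with $(1,2)$ and $(3,4)$. Then
$$z_1=z_3=0,\qquad z_2=\theta_1s_1,\qquad z_4=\theta_3s_3.$$
Any three of the $s_i$ are linearly independent, by (12). Thus
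$$\Lambda_1\cap\Lambda_4=\Lambda_2\cap\Lambda_3=\emptyset. \tag{14}$$

Define linear functionals $f$ and $g$ by
$$f(s_1)=1/\pi_1,\quad f(s_3)=-1/\pi_3,\quad g(s_2)=1/\pi_2,\quad g(s_4)=-1/\pi_4,$$
with value zero on the remaining $s_i$. These values respect (12).

Since $f(s_i)g(s_i)=0$, the derivative of $fg$ in the direction $s_i$ is constant along $\Lambda_i$. It equals
$$\beta_i=f(z_i)g(s_i)+g(z_i)f(s_i).$$
We have $\beta_2,\beta_4>0$, and all other $\beta_i$ vanish. Put $\beta=\sum_i\pi_i\beta_i/\sum_i\pi_i>0$. There is a linear functional $\ell$ with $\ell(s_i)=\beta-\beta_i$ for all $i$. The function $\Phi=fg+\ell$ satisfies
$$\langle\nabla\Phi(p),s_i\rangle=\beta\qquad(p\in\Lambda_i). \tag{15}$$

Let $x=(p,h)$ range over a fixed compact set, and write $P_ix-x=r_i=(\rho_i,\gamma_i)$. Put $a=\beta/(2\max_i\|s_i\|)$. We claim that, for a sufficiently large constant $b$ and all $i,j$,
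$$\langle\nabla\Phi(p),\rho_i\rangle\ge a\|r_i\|-b\gamma_i, \tag{16}$$
$$f(\rho_i)g(\rho_j)\ge-\frac a8(\|r_i\|+\|r_j\|)-b(\gamma_i+\gamma_j). \tag{17}$$

Suppose that (16) fails along a sequence with $b\to\infty$. Then $r_i\ne0$ and $\gamma_i/\|r_i\|\to0$. Pass to a subsequence along which $x$ and $r_i/\|r_i\|$ converge. Limits of normals are normals, so (H) shows that the limiting direction is $(s_i/\|s_i\|,0)$ and that the limiting $p$ lies on $\Lambda_i$. By (15),
$$\langle\nabla\Phi(p),\rho_i\rangle/\|r_i\|\to\beta/\|s_i\|\ge2a,$$
a contradiction.

Suppose that (17) fails along such a sequence. Then $\gamma_i,\gamma_j\to0$. Also, both $\|r_i\|$ and $\|r_j\|$ stay away from zero, because $|f(\rho_i)g(\rho_j)|$ is at most a constant times their product. At a limit point, both steps are nonzero and horizontal, and $f(\rho_i)g(\rho_j)<0$. By (H), $p\in\Lambda_i\cap\Lambda_j$ and $f(s_i)g(s_j)<0$. The last inequality requires $(i,j)=(1,4)$ or $(3,2)$, contradicting (14). This proves the claim.

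A BIP step has the form $(p^+,h^+)=x+\sum_i\mu_ir_i$, with $\mu_i\ge0$ and $\sum_i\mu_i\le2$. By (16) and (17),
$$
\begin{aligned}
\Phi(p^+)-\Phi(p)
&=\sum_i\mu_i\langle\nabla\Phi(p),\rho_i\rangle+\sum_{i,j}\mu_i\mu_jf(\rho_i)g(\rho_j)\\
&\ge\frac a2\sum_i\mu_i\|r_i\|-5b(h^+-h).
\end{aligned}
$$
For a bounded BIP sequence, summation gives
$$\sum_k\sum_i\lambda_kw_k(i)\operatorname{dist}(x^{(k)},C_i)<\infty.$$
The sequence then has finite length, so it converges. Since $\sum_k\lambda_kw_k(i)=\infty$, its limit lies in every $C_i$. This is impossible. ∎

The sequences in Theorem 3.1 include all those allowed in [1], even when their blocks, weights and parameters are chosen with full knowledge of the sets.

For the opposite direction, let $B_1,\dots,B_q$ partition $\{1,\dots,m\}$. The *cyclic BIP scheme* applies in turn the operators $\sum_{i\in B_t}w_iR_{i,\theta_i}$, where the weights are positive and sum to one in each block.

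**Theorem 3.2** *Let $S$ be a cyclic BIP scheme, with any parameters in $(0,2)$, in which at least two blocks have more than one element. Then $S$ converges on the problem (13) in $\mathbf R^m$, whereas every string-averaging scheme (1) diverges, whatever its strings, weights and parameters in $(0,2)$.*

**Proof.** Cut the cyclic list of blocks into two arcs, each ending with a block of more than one element. Let $A$ and $A'$ be the sets of indices in the two arcs. For $i\in A$ and $j\in A'$,
$$z_j-z_i=\sum_{l\in U}\pi_ls_l,$$
where $U$ is the union of the blocks from that of $i$ up to, but excluding, that of $j$. Both $U$ and its complement contain an index different from $i$ and $j$. A common point of $\Lambda_i$ and $\Lambda_j$ would therefore give a relation among the $s_l$ with one coefficient zero and another nonzero. By (12), no such relation exists. Hence the closed sets
$$\bigcup_{i\in A}\Lambda_i\quad\text{and}\quad\bigcup_{j\in A'}\Lambda_j \tag{18}$$
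are disjoint.

Suppose that a scheme (1) has a fixed point $(p,h)$, and follow its strings from that point. By (5), a combination of all the steps with positive coefficients is zero. By (H), every step is therefore horizontal, and each nonzero step of index $i$ runs above $\Lambda_i$ in the direction $s_i$.

Some step is nonzero, because the cones have no common point. Relation (12) then forces every index to have a nonzero step. All strings start at the same point, so the images of their paths in $\mathbf R^{m-1}$ form a connected set. This set lies in the union of the two sets (18) and meets both, a contradiction. ∎

## 4. DISCUSSION AND SOME OPEN PROBLEMS

The classical convergence results for inconsistent problems concern individual methods. Cheney and Goldstein [11] treated two sets, Gubin, Polyak and Raik [15] the sequential method with a bounded set, and Combettes [12] the simultaneous method. Censor and Tom [9] proved convergence of string averaging when it has a bounded orbit. Reem and Censor [18] recently established boundedness of dynamic string averaging for affine subspaces. Censor and Zaknoon [10] review the subject. Formulas that mix compositions and averages appear in [9,13] and in the modular procedure of Reich and Zalas [19].

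The closest predecessors known to us are the examples of De Pierro [14] and of Baillon, Combettes and Cominetti [6]. They show that the existence of fixed points can differ between the simultaneous method and the sequential method or its underrelaxed versions. Theorems 2.6–2.8 determine all implications of this kind among admissible schemes, and Theorem 2.9 determines the possible dependence on the relaxation parameter for three sets.

For the sequential method, the inclusion (7) and the uniqueness in Lemma 2.2 are known; see Bauschke, Borwein and Lewis [7] and Alwadani, Bauschke, Revalski and Wang [2]. We compare schemes through this inclusion because, as shown in [5], even sequential cycles have no general description as minimizers of a function.

Divergence requires unbounded sets. By Theorem 2.7(e), however, the same classification governs the contact points on bounded problems in the plane.

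Three questions remain open. First, we have not classified the exceptional overrelaxed schemes that are inadmissible. Second, our proofs concern orthogonal projections and do not cover the Bregman version of [8]. Third, Theorem 3.1 treats nonperiodic block controls, but we have no classification of general nonperiodic methods. Fixed strings are essential in Theorem 3.2, since iteration-dependent strings of length one already reproduce (2).

## 5. APPENDIX: THE ROLE OF MARKOV CHAINS

When no parameter exceeds one, $I+L$ is the transition matrix of a Markov chain on the nodes. The chain moves from a projection to one of the projections that contribute to its input, and each state displays the index of its set.

A stable partition is a lumping in the sense of Kemeny and Snell [16], except that the time spent within a class is ignored. In computer science this is called weak bisimulation of labelled Markov chains; see Larsen and Skou [17] for the strong notion and Baier, Katoen, Hermanns and Wolf [3] for the weak one. The notion and its computation by repeated splitting are borrowed from that literature. The results of Section 2 identify it with equivalence of projection methods and extend it to matrices with signed entries.

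Time spent within a class is irrelevant because a projection does not change when its argument moves along a normal ray. This accounts for the coincidence (3). It also explains why, for $m=2$, all schemes with parameters at most one are equivalent: on leaving the nodes of one index, the chain can only enter those of the other. The two chains for (4) generate the same stationary sequence of indices, but branch at different moments. Affine sets cannot detect this difference, whereas polygons can.
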